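# Ranking Recovery at a Fixed Privacy Level: An Exact Solution and a Phase Transition at ε = ln 4

Claude

*Autonomous unpublished manuscript*

## Abstract

A data collector sorts $n$ values that have been privatized by additive noise, hoping to recover their true ranking. The error probability is well understood when the noise vanishes. We ask what happens when the privacy level stays fixed. For uniform data we give an exact formula: a Laplace transform of the success probability $P_c$ is the partition function of an ideal Bose gas. For the Gaussian and Laplace mechanisms, this determines $P_c$ up to a factor $1+o(1)$ as $n\to\infty$, at every privacy level. The Laplace mechanism has a *phase transition* at $\epsilon=\ln 4$. Above it, conditionally on success, a fraction $(\epsilon-\ln4)/(\epsilon+2-\ln4)$ of the users receive vanishing noise, and $P_c$ acquires a stretched-exponential factor. The Gaussian mechanism has no such transition. Generalized normal noise with shape $p$ has one exactly when $p<2$.

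## 1 Introduction

In the *private ranking recovery* problem of Jeong et al. (2022), users add noise to their confidential values, and a collector estimates the permutation that sorts the original data. Those authors showed that sorting the noisy values is optimal for the Gaussian and Laplace mechanisms, and expanded the error probability around zero noise. For uniform data and the $\epsilon$-differentially private ($\epsilon$-DP) Laplace mechanism, the leading term is $3n(n-1)/(4\epsilon)$. This is informative only when $\epsilon$ is at least of order $n^2$.

In applications, $\epsilon$ does not grow with $n$. Exact recovery is then rare, and the natural measure of utility is the gain over a blind guess, which succeeds with probability $1/n!$. This leads to our question: *At a fixed privacy level, how likely is the ranking to survive the noise, and what does the noise look like when it does?*

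### 1.1 Related Work

Jeong et al. (2021) found the low-noise and high-noise slopes of the error probability for Gaussian noise and fixed $n$. Jeong et al. (2022) obtained the full low-noise expansion for general noise. Jeong et al. (2024) bounded the success probability under Gaussian noise and showed that it decays at least exponentially in $n$.

Sorting succeeds exactly when the $n$ points (true value, noisy value) form an increasing chain in the plane. This event was studied in the theory of records by Goldie & Resnick (1995) and Deuschel & Zeitouni (1995). The latter work is the closest to ours. Under regularity assumptions on the planar density, it describes the chain, and its probability up to a factor $e^{o(n)}$, through a variational problem over increasing curves. Our rate $\Lambda$ below plays the role of their variational constant. To our knowledge, the exact formula, the asymptotics beyond the factor $e^{o(n)}$, and the phase transition are new.

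Several of our tools are classical. The inclusion–exclusion step in Theorem 3.1 follows Carlitz et al. (1976); see also Borodin et al. (2010). The reduction of an exponential transfer kernel to a Schrödinger equation appears in the interface model of Burkhardt (1981). The representation of a Bose gas by geometric random variables is used, for example, by Chatterjee & Diaconis (2014).

### 1.2 Contributions and Paper Organization

First, after formulating the problem in Section 2, we give in Section 3.1 an exact formula for the success probability $P_c$, valid for all $n$ and all noise levels.

Second, in Sections 3.2 and 3.3, we fix the noise level and let $n\to\infty$. We show that $n!P_c$ grows at an explicit rate $\Lambda$. We also find the empirical distribution of the noise given success. Beyond an explicit critical point, this distribution has an atom at zero, which we call the *condensate*.

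Finally, in Section 4, we obtain the trade-offs in Table 1. These concern uniform data, the running example of Jeong et al. (2022). For the Laplace mechanism we also show that both phases occur for every positive Lipschitz data density on an interval.

Table 1: Gain over a blind guess at a fixed privacy level. The positive constants $C,c,\Lambda$ depend on the mechanism and the privacy level, and are given in Sections 3 and 4.

| Mechanism | Privacy level | $n!\,P_c$ | Condensate |
|---|---|---|---|
| Gaussian | any | $\sim C\Lambda^n$ | no |
| Laplace | $\epsilon<\ln4$ | $\sim C\Lambda^n$ | no |
| Laplace | $\epsilon=\ln4$ | $\sim Cn^{-1/6}\Lambda^n$ | no |
| Laplace | $\epsilon>\ln4$ | $\sim Cn^{-1/6}e^{-cn^{1/3}}\Lambda^n$ | yes |
| Generalized normal, $p<1$ | $\epsilon<\epsilon_c(p)$ | $\sim C\Lambda^n$ | no |
| Generalized normal, $p<1$ | $\epsilon>\epsilon_c(p)$ | $\Lambda^n\exp\big(-(c+o(1))n^{\frac{2-p}{2+p}}\big)$ | yes |

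### 1.3 Notation

We write $x_+=\max\{x,0\}$, and $u_n\sim v_n$ if $u_n/v_n\to1$. The $i$-th order statistic of $\mathbf X$ is $X_{i:n}$, and $\delta_0$ is the unit mass at zero. $J_\beta$ is the Bessel function of order $\beta$, and $\mathrm{Ai}$ is the Airy function. The largest zero of $\mathrm{Ai}'$ is $-\omega$, where $\omega=1.01879\ldots$

## 2 Problem Formulation

The data $X_1,\dots,X_n$ are i.i.d. and, except in Proposition 4.3, uniform on $[0,\ell]$. The collector observes $\mathbf Y=\mathbf X+\sigma\mathbf N$, where the $N_i$ are i.i.d. with density $g$ and independent of $\mathbf X$. We set $L=\ell/\sigma$. Throughout, $g$ is peaked in the following sense.

**Definition 2.1.** A density $g$ is *peaked* if it is continuous, non-decreasing on $(-\infty,0]$, non-increasing on $[0,\infty)$, and maximized only at $0$. We write $G=g(0)$ and $\bar g=g/G$.

**Utility Function.** Let $\mathcal C$ be the event that $\mathbf X$ and $\mathbf Y$ are sorted by the same permutation, and let $P_c=P_c(n,L)=\Pr(\mathcal C)$. For Gaussian and Laplace noise no decoder does better (Jeong et al., 2022, Theorem 3.3). In these cases $\ln(n!P_c)$ is also the min-entropy leakage of the ranking (Smith, 2009).

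**Privacy Metric.** We use two calibrations from Jeong et al. (2022, Propositions 4.8 and 4.11). If $\bar g(z)=e^{-|z|^p}$ with $0<p\le1$, the mechanism is $\epsilon$-DP with $\epsilon=L^p$. The case $p=1$ is the Laplace mechanism. If $g$ is standard normal, the mechanism is $(\alpha,\epsilon)$-Rényi DP with $\epsilon=\alpha L^2/2$.

## 3 Accuracy of Ranking Recovery

### 3.1 An Exact Formula for $P_c$

For $\beta>0$, let $K_\beta$ be the operator on $L^2(\mathbb R)$ with kernel $\sqrt{g(z)}\,e^{-\beta|z-z'|/2}\sqrt{g(z')}$. It is positive semidefinite with trace one. Let $\lambda_0\ge\lambda_1\ge\cdots$ be its positive eigenvalues. Since $e^{-\beta|z|/2}/\beta$ is the Green function of $-\partial^2+\beta^2/4$, these are the values of $\lambda$ for which

$$-u''+\frac{\beta^2}{4}u=\frac\beta\lambda\,g\,u \tag{1}$$

has a nonzero solution in $L^2(\mathbb R)$.

**Theorem 3.1.** *For all $n\ge1$ and $\beta>0$,*

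$$\int_0^\infty e^{-\beta L}\frac{L^n}{n!}P_c(n,L)\,dL=\frac{Z_n(\beta)}{\beta^{n+1}},\qquad Z_n(\beta)=\sum_{j_1\le\dots\le j_n}\lambda_{j_1}\cdots\lambda_{j_n}. \tag{2}$$

*Proof.* Relabel the noise variables in the order of the data, which leaves their law unchanged. Then $\mathcal C$ says that $X_{i+1:n}-X_{i:n}>\sigma(N_i-N_{i+1})_+$ for all $i<n$. Deleting these mandatory gaps translates the admissible ordered data vectors onto the ordered vectors in a shorter interval. Hence

$$P_c=\mathbb E\big[(1-S/L)_+^n\big],\qquad S=\sum_{i=1}^{n-1}(N_i-N_{i+1})_+. \tag{3}$$

This gives the first identity in (2), with $Z_n(\beta)=\mathbb E[e^{-\beta S}]$.

Put $V_i=1-e^{-\beta(N_i-N_{i+1})_+}$ and $Q_k=\mathbb E[V_1\cdots V_{k-1}]$, with $Z_0=Q_0=1$. We have

$$\prod_{i=1}^{n-1}(1-V_i)=\sum_{k=1}^n(-1)^{k-1}V_1\cdots V_{k-1}\prod_{i=k+1}^{n-1}(1-V_i).$$

By independence, $Z_n=\sum_{k=1}^n(-1)^{k-1}Q_kZ_{n-k}$.

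The integrand of $Q_k$ vanishes unless the noise values satisfy $z_1>\dots>z_k$. There it equals

$$\prod_{i<k}\big(1-e^{-\beta(z_i-z_{i+1})}\big)=\det\big[e^{-\beta|z_i-z_j|/2}\big]_{i,j\le k}.$$

Indeed, the matrix is the covariance of a Gaussian Markov process, and the factors are its successive conditional variances. Thus $Q_k$ is the $k$-th Fredholm coefficient of $K_\beta$, and $\sum_k(-t)^kQ_k=\prod_j(1-t\lambda_j)$ (Simon, 2005, Chapter 3). The recursion now gives

$$\sum_{n\ge0}Z_nt^n=\prod_j(1-t\lambda_j)^{-1}. \tag{4}$$

Comparing coefficients completes the proof. □

**Remark 3.2.** The sum in (2) is the partition function of $n$ non-interacting bosons with energy levels $-\ln\lambda_j$. The transition below is the Bose–Einstein condensation of this gas.

### 3.2 Large-$n$ Analysis

For $\theta\in[0,1]$, define $w_\theta(z)=\sqrt{1-\theta\bar g(z)}$ and

$$B(\theta)=\frac12\int(1-w_\theta)\,dz,\qquad R(\theta)=\frac12\int\Big(\frac1{w_\theta}-1\Big)dz,\qquad L_c=R(1)\in(0,\infty].$$

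The function $R$ increases continuously from $0$ to $L_c$. Let $\theta_L$ solve $R(\theta_L)=L$ if $L<L_c$, and let $\theta_L=1$ otherwise. Set

$$a=L+B(\theta_L),\qquad \Lambda=\frac{Ga^2}{\theta_LL},\qquad \rho=\frac{(L-L_c)_+}{a}. \tag{5}$$

The next theorem is proved in Appendix B.

**Theorem 3.3.** *Fix $L>0$. Then $P_c\le(e\Lambda/n)^n$ for all $n$, and $(n!P_c)^{1/n}\to\Lambda$. If $L<L_c$, then*

$$n!\,P_c\sim\left(\frac{\int g\,w_{\theta_L}^{-1}\,dz}{\int g\,w_{\theta_L}^{-3}\,dz}\right)^{1/2}\Lambda^n. \tag{6}$$

### 3.3 The Noise Given Successful Recovery

The following result explains what changes at $L_c$ (proof in Appendix C).

**Theorem 3.4.** *Fix $L>0$, and let $\nu$ be the probability measure*

$$\nu(dz)=\frac{\theta_L\,\bar g(z)}{2a\,w_{\theta_L}(z)}\,dz+\rho\,\delta_0(dz).$$

*For every bounded continuous $\varphi$, conditionally on $\mathcal C$, the average $\frac1n\sum_i\varphi(N_i)$ converges in probability to $\int\varphi\,d\nu$.*

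For $L\le L_c$, conditioning on success only reweights the noise density. For $L>L_c$, a fraction $\rho$ of the users publish their values almost exactly. This is consistent with the privacy guarantee, because $\mathcal C$ is a rare event that depends on the data.

## 4 Privacy and Utility Trade-off

### 4.1 Laplace Mechanism

Here $g(z)=\frac12e^{-|z|}$ and $\epsilon=L$. Our main result covers every privacy level (proof in Appendix D).

**Theorem 4.1.** *Fix $\epsilon>0$ and let $n\to\infty$.*

*(i) If $\epsilon<\ln4$, then $\rho=0$ and*

$$n!\,P_c\sim\sqrt{2e^{-\epsilon/2}-1}\,\left(\frac{2(e^{\epsilon/2}-1)}{\epsilon}\right)^n.$$

*(ii) If $\epsilon\ge\ln4$, then $a=\epsilon+2-\ln4$, $\rho=(\epsilon-\ln4)/a$, and*

$$n!\,P_c\sim\frac{\kappa\,a^{2/3}}{4\sqrt\pi\,\omega\,\mathrm{Ai}(-\omega)^2}\;n^{-1/6}\,\exp\!\Big(-\omega(\epsilon-\ln4)(n/a)^{1/3}\Big)\left(\frac{a^2}{2\epsilon}\right)^n.$$

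*Here $\kappa=1$ if $\epsilon>\ln4$. If $\epsilon=\ln4$, then $\kappa=\Pr(\xi\le0)>0$, where the law of $\xi$ is given by*

$$\mathbb E[e^{-s\xi}]=-\frac{s\,\omega\,\mathrm{Ai}(-\omega)^2}{\mathrm{Ai}(s-\omega)\,\mathrm{Ai}'(s-\omega)},\qquad s>-1,\ s\neq0. \tag{7}$$

The two expressions for $\ln\Lambda$ agree at $\epsilon=\ln4$, as do their first two derivatives. The third derivative drops by $1/4$, so the transition is of third order.

**Example 4.2.** For finite $n$, Appendix D gives

$$Q_k=\frac{\beta+k}{\beta}\,\frac{(\beta/2)^k}{k!}\prod_{i=1}^k\frac{2\beta+k+i}{(\beta+i)^2}. \tag{8}$$

Thus $Z_n$ is rational in $\beta$, and (2) can be inverted by partial fractions. For $n=2$,

$$1-P_c=\frac{3}{2\epsilon}-\frac{2}{\epsilon^2}+\frac{\epsilon+4}{2\epsilon^2}\,e^{-\epsilon}.$$

The first term agrees with Jeong et al. (2022). The last term has zero Taylor series in $\sigma=\ell/\epsilon$. The series in their Theorem 3.6 should therefore be read as an asymptotic expansion: even its full sum need not equal the error probability.

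The two phases also occur for non-uniform data (proof in Appendix E).

**Proposition 4.3.** *Let $\ell=1$, and let the $X_i$ have a positive Lipschitz density $f$ on $[0,1]$. For the Laplace mechanism, in both cases below, $(n!P_c)^{1/n}$ has a limit $\Lambda_f$, and the empirical distribution of the noise given $\mathcal C$ converges weakly in probability.*

*(i) For all sufficiently small $\epsilon$, $\Lambda_f=\min_m\mathbb E[e^{\epsilon|X_1-m|}]$, and the limiting distribution has no atom at zero.*

*(ii) For all sufficiently large $\epsilon$, the limiting distribution has an atom at zero.*

### 4.2 Gaussian Mechanism

For Gaussian noise, $w_1(z)\sim|z|/\sqrt2$ near zero, so $L_c=\infty$. Theorems 3.3 and 3.4 give the following.

**Corollary 4.4.** *For the $(\alpha,\epsilon)$-Rényi DP Gaussian mechanism, (6) holds with $L=\sqrt{2\epsilon/\alpha}$ for every $\epsilon>0$, and there is no condensate.*

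### 4.3 Generalized Normal Mechanism

Let $\bar g(z)=e^{-|z|^p}$. Expanding $1/w_1$ in powers of $\bar g$ gives

$$L_c=\Gamma(1+1/p)\sum_{k\ge1}4^{-k}\binom{2k}{k}k^{-1/p}.$$

The terms have order $k^{-1/2-1/p}$, so a transition exists exactly when $p<2$. For $p\le1$ it occurs at $\epsilon_c(p)=L_c^p$; for example, $\epsilon_c(1/2)\approx1.17$. Formula (6) applies below this level. Above it we have the next result (proof in Appendix F).

**Theorem 4.5.** *Let $0<p\le1$ and $\epsilon>\epsilon_c(p)$. Let $E_p$ be the smallest eigenvalue of $-\partial^2+|z|^p$ on $L^2(\mathbb R)$. With the constants in (5),*

$$\ln(n!\,P_c)=n\ln\Lambda-(1+o(1))\,\rho\,E_p\,a^{\frac{2p}{2+p}}\,n^{\frac{2-p}{2+p}}.$$

## 5 Conclusions

For uniform data, ranking recovery by sorting is exactly solvable. The solution gives sharp trade-offs at fixed privacy levels and reveals a transition that separates the Laplace mechanism from the Gaussian one. We leave open the prefactors for non-uniform data and for $p<1$ with $\epsilon\ge\epsilon_c(p)$. For $p<1$, our results concern sorting, and the performance of the optimal decoder is also left open.

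## A Auxiliary Lemmas

### A.1 From $Z_n$ to $P_c$

Define $F_n(\beta)=Z_n(\beta)\,e^{\beta L}\big(n/(e\beta L)\big)^n$.

**Lemma A.1.** *Let $\beta=\beta_n>0$.*

*(a) $P_c\le F_n(\beta)$.*

*(b) Let $r_n\to\infty$, $r_n\le n$, and $s_n=\sqrt{r_n/n}$. Suppose that, for some $C>0$ and every sufficiently small fixed $|t|$,*
$$\ln\frac{F_n((1+ts_n)\beta)}{F_n(\beta)}\le(Ct^2+o(1))\,r_n.$$
*Then $\ln P_c=\ln F_n(\beta)+o(r_n)$.*

*(c) If $F_n((1+t/\sqrt n)\beta)/F_n(\beta)\to e^{vt^2/2}$ for all real $t$, where $v\ge1$, then $P_c\sim F_n(\beta)/\sqrt v$.*

*Proof.* Let $\mathbb E_\beta$ denote expectation after reweighting the noise by $e^{-\beta S}/Z_n(\beta)$, and put $U=\beta(L-S)/n$. By (3),

$$P_c=F_n(\beta)\,\mathbb E_\beta\big[(U_+e^{1-U})^n\big].$$

Since $U_+e^{1-U}\le1$, (a) follows. For $t>-1$ we also have

$$\mathbb E_\beta\big[e^{nt(U-1)}\big]=\frac{F_n((1+t)\beta)}{F_n(\beta)}\big((1+t)e^{-t}\big)^n,$$

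and the last factor is at most one.

For (b), fix a small $t>0$. Chernoff's bound gives $|U-1|\le2Cts_n$ with probability tending to one. On this event, $(Ue^{1-U})^n\ge e^{-n(U-1)^2}\ge e^{-4C^2t^2r_n}$. Now let $t\downarrow0$.

For (c), convergence of moment generating functions shows that $\sqrt n(U-1)$ tends in law to $W\sim\mathcal N(0,v-1)$. By bounded convergence, $P_c/F_n(\beta)\to\mathbb E[e^{-W^2/2}]=v^{-1/2}$. □

### A.2 The Spectrum for Large $\beta$

Put $\mu_j=\beta\lambda_j/(4G)$, $\tilde Z_n=(\beta/(4G))^nZ_n$, and $\tau_k=\sum_j\mu_j^k$. By (4),

$$\sum_n\tilde Z_n\theta^n=e^{\Phi(\theta)},\qquad \Phi(\theta)=\sum_{k\ge1}\frac{\tau_k}{k}\theta^k. \tag{9}$$

The binomial series gives

$$B(\theta)=\sum_{k\ge1}\frac{q_k}{k}\theta^k,\qquad q_k=\gamma_k\int\bar g^k\,dz,\qquad\gamma_k=4^{-k}\binom{2k-2}{k-1}\le k^{-1/2}.$$

Let $B_1=\theta B'$ and $B_2=\theta B_1'$. Differentiation yields

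$$B_1=\frac14\int\frac{\theta\bar g}{w_\theta},\qquad R=2B_1-B,\qquad\theta R'=2B_2-B_1=\frac14\int\frac{\theta\bar g}{w_\theta^3}. \tag{10}$$

**Lemma A.2.** *For all $k$ and $\beta$, $0\le\beta q_k-\tau_k\le\sqrt k$. As $\beta\to\infty$, $\beta q_k-\tau_k\to0$ for each $k$, and $\mu_0\to1$.*

*Proof.* For $\mathbf t=(0,t_2,\dots,t_k)$, let $|\mathbf t|_c=\sum_{i=1}^k|t_{i+1}-t_i|$, where $t_{k+1}=t_1=0$. Fourier inversion gives

$$\int e^{-|\mathbf t|_c/2}\,dt_2\cdots dt_k=\frac1{2\pi}\int\frac{dx}{(x^2+1/4)^k}=4^k\gamma_k.$$

Let $\mathbf T$ have density proportional to $e^{-|\mathbf t|_c/2}$. By scaling, $\mathbb E|\mathbf T|_c=2(k-1)$. Substituting $z_i=z+t_i/\beta$ in the integral for $\operatorname{tr}K_\beta^k$ gives

$$\beta q_k-\tau_k=\gamma_k\,\mathbb E[\beta\,\Delta(\mathbf T/\beta)],\qquad\Delta(\mathbf t)=\int\bar g^k\,dz-\int\prod_i\bar g(z+t_i)\,dz.$$

Hölder's inequality gives $\Delta\ge0$. For an upper bound, the product is at least $\min_i\bar g(z+t_i)^k$. Each superlevel set of $\bar g^k$ is an interval, and intersecting its translates shortens it by at most $\max_it_i-\min_it_i\le|\mathbf t|_c/2$. Integrating over levels in $(0,1)$ gives $\Delta(\mathbf t)\le|\mathbf t|_c/2$. This proves the first claim.

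The polynomial $\frac1k\sum x_i^k-\prod x_i$ and its gradient vanish on the diagonal. Hence it is at most $C_k\sum(x_i-x_1)^2$ on $[0,1]^k$, and

$$\Delta(\mathbf t)\le C_k\sum_i\|\bar g(\cdot+t_i)-\bar g\|_\infty\,\|\bar g(\cdot+t_i)-\bar g\|_1.$$

As $\bar g$ is uniformly continuous and has total variation $2$, we get $\beta\Delta(\mathbf t/\beta)\to0$. Dominated convergence proves the second claim.

Finally, $q_k^{1/k}\to1$. The bound $\mu_0^k\le\beta q_k$ therefore gives $\mu_0\le1$. The bound $\tau_k\le\mu_0^{k-1}\tau_1$ gives $\liminf_{\beta\to\infty}\mu_0\ge(q_k/q_1)^{1/(k-1)}$, and we let $k\to\infty$. □

**Lemma A.3.** *Let $\beta\to\infty$, and let the integers $m$ satisfy $m/\beta\to B_1(\theta_*)$, where $0<\theta_*<1$. If $\theta$ solves $\beta B_1(\theta)=m$, then*

$$\tilde Z_m(\beta)\sim\frac{e^{\beta B(\theta)}\,\theta^{-m}}{\sqrt{2\pi\beta B_2(\theta)}}.$$

*Proof.* By Lemma A.2, $\Phi-\beta B\to0$ uniformly on compact subsets of the complex unit disc. Cauchy's formula gives

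$$\tilde Z_m=\frac{\theta^{-m}}{2\pi}\int_{-\pi}^{\pi}e^{\beta B(\theta e^{iu})-imu}(1+o(1))\,du.$$

The exponent is $\beta B(\theta)-\beta B_2(\theta)u^2/2+O(\beta|u|^3)$. Since all $q_k$ are positive, its real part is at most $\beta B(\theta)-\beta q_1\theta(1-\cos u)$. Rescale $u$ by $\sqrt\beta$ and apply dominated convergence. □

## B Proof of Theorem 3.3

For $b>0$ and $\theta\in(0,1]$, the definition of $F_n$ can be written as

$$F_n(bn)=\Big(\frac en\Big)^ne^{n\psi(b,\theta)}\cdot\tilde Z_n(bn)\,\theta^ne^{-bnB(\theta)}, \tag{11}$$

where $\psi(b,\theta)=b(L+B(\theta))-2+\ln\frac{4G}{b^2\theta L}$. With $b_*=2/a$,

$$\psi((1+t)b_*,\theta_L)=\ln\Lambda+2\big(t-\ln(1+t)\big). \tag{12}$$

**Upper bound.** By (9) and $\tau_k\le\beta q_k$, we have $\tilde Z_n\theta^n\le e^{\beta B(\theta)}$. Lemma A.1(a), with $\beta=b_*n$ and $\theta=\theta_L$, gives $P_c\le(e\Lambda/n)^n$.

**The case $L<L_c$.** By (10), $b_*B_1(\theta_L)=1$. For $b$ near $b_*$, let $\theta(b)$ solve $bB_1(\theta)=1$, and put $\Psi(b)=\psi(b,\theta(b))$. Whenever $b\to b_*$, Lemma A.3 gives

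$$F_n(bn)\sim\Big(\frac en\Big)^n\frac{e^{n\Psi(b)}}{\sqrt{2\pi nB_2/B_1}},$$

with $B_1,B_2$ evaluated at $\theta_L$. Since $\partial_\theta\psi=0$ at $\theta(b)$, we have $\Psi'(b)=L-R(\theta(b))$. Using $\theta'(b)=-\theta B_1/(bB_2)$, we obtain

$$\Psi'(b_*)=0,\qquad v:=b_*^2\Psi''(b_*)=\frac{2B_2-B_1}{B_2}\ge1.$$

Lemma A.1(c) and Stirling's formula give $n!P_c\sim\sqrt{B_1/(2B_2-B_1)}\,\Lambda^n$. By (10), this is (6).

**The case $L>L_c$.** Now $b_*B_1(1)=1-\rho<1$. Fix $b$ near $b_*$ and $\theta\in(0,1)$, and let $m=\lfloor bnB_1(\theta)\rfloor\le n$. The sum in (2) shows that

$$\tilde Z_n\ge\mu_0^{\,n-m}\tilde Z_m. \tag{13}$$

Lemmas A.2 and A.3 give $\tilde Z_n(bn)\ge e^{bnB(\theta)-o(n)}$. Letting $\theta\uparrow1$ and using the upper bound, we get $\tilde Z_n(bn)=e^{bnB(1)+o(n)}$. By (11) and (12), Lemma A.1(b) applies with $r_n=n$, and $(n!P_c)^{1/n}\to\Lambda$.

**The case $L=L_c$.** By (3), $P_c$ is non-decreasing in $L$. Since $\Lambda$ is continuous in $L$, the limit follows from the other cases. □

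## C Proof of Theorem 3.4

By (10), the absolutely continuous part of $\nu$ has mass $2B_1(\theta_L)/a=1-\rho$, so $\nu$ is a probability measure. By uniform approximation and subtraction of a constant, we may assume that $\varphi$ vanishes near zero. Then $\bar g$ is bounded away from $1$ on the support of $\varphi$, and $\bar ge^{t\varphi}\le1$ for small $|t|$.

The upper bound in Appendix B used only (3), (4), Hölder's inequality, and $U_+e^{1-U}\le1$. These steps remain valid when noise expectations are replaced by integrals against $\prod_ig(z_i)e^{t\varphi(z_i)}$, since none requires unit mass or unimodality. Hence

$$\mathbb E\big[e^{t\sum_i\varphi(N_i)}\mathbb 1_{\mathcal C}\big]\le\left(\frac en\cdot\frac{G\,a_t^2}{\theta_LL}\right)^n,\qquad a_t=L+\frac12\int\Big(1-\sqrt{1-\theta_L\bar ge^{t\varphi}}\Big)dz.$$

Dividing by $P_c$ and using Theorem 3.3,

$$\limsup_{n\to\infty}\frac1n\ln\mathbb E\big[e^{t\sum_i\varphi(N_i)}\,\big|\,\mathcal C\big]\le2\ln\frac{a_t}{a}=t\int\varphi\,d\nu+O(t^2).$$

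Chernoff's bound with small $t$ of either sign completes the proof. □

## D Proof of Theorem 4.1

**Part (i).** Put $w=\sqrt{1-\theta}$. Taking $w_\theta(z)$ as the variable of integration gives

$$R(\theta)=2\ln\frac2{1+w},\qquad B(\theta)=2(1-w)-R(\theta),\qquad\frac{\int g\,w_\theta^{-1}}{\int g\,w_\theta^{-3}}=w.$$

Thus $L_c=\ln4$ and $B(1)=2-\ln4$. For $\epsilon<\ln4$ we get $w=2e^{-\epsilon/2}-1$, and (6) gives (i).

**The spectrum.** On each half-line, the decaying solution of (1) is a multiple of $J_\beta(xe^{-|z|/2})$, where $x^2=2\beta/\lambda$. Even eigenfunctions require $J_\beta'(x)=0$, and odd ones require $J_\beta(x)=0$. Therefore $\mu_j=(\beta/x_j)^2$, where $x_0<x_1<\cdots$ are the positive zeros of $J_\beta J_\beta'$. The product formulas for $J_\beta$ and $J'_\beta$ (Abramowitz & Stegun, 1964, 9.5.10–11) give

$$D(x):=\prod_j\Big(1-\frac{x^2}{x_j^2}\Big)=\Gamma(\beta)\Gamma(\beta+1)\Big(\frac x2\Big)^{-2\beta}xJ_\beta(x)J_\beta'(x). \tag{14}$$

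Also $D(\sqrt{2\beta t})=\sum_k(-t)^kQ_k$. Differentiating the power series of $J_\beta^2$ (ibid., 9.1.14) now gives (8).

Put $d=(2/\beta)^{2/3}$. We use the following classical estimates as $\beta\to\infty$ (ibid., Sections 9.3 and 9.5). For $x=\beta e^{-yd/2}$, locally uniformly in $y$,

$$J_\beta(x)=d^{1/2}(\mathrm{Ai}(y)+o(1)),\qquad J_\beta'(x)=-d\,(\mathrm{Ai}'(y)+o(1)). \tag{15}$$

Moreover, $\mu_0=e^{-\omega d+O(d^2)}$ and $\mu_1=e^{-\omega_1d+O(d^2)}$, where $-\omega_1=-2.338\ldots$ is the largest zero of $\mathrm{Ai}$.

**Separating the lowest level.** Let $M$ be the sum of independent geometric variables on $\{0,1,\dots\}$ with ratios $\mu_j/\mu_0$, $j\ge1$. Grouping the terms of (2) by the number of nonzero indices gives

$$\tilde Z_n=\mu_0^n\,A\,\Pr(M\le n),\qquad A=\prod_{j\ge1}(1-\mu_j/\mu_0)^{-1}. \tag{16}$$

By (14) and Bessel's equation,

$$\frac1A=-\frac{x_0}2D'(x_0)=\frac12\Gamma(\beta)\Gamma(\beta+1)\Big(\frac{x_0}2\Big)^{-2\beta}(x_0^2-\beta^2)J_\beta(x_0)^2.$$

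By (15), $(x_0^2-\beta^2)J_\beta(x_0)^2\sim4\omega\,\mathrm{Ai}(-\omega)^2/d$. Stirling's formula then gives

$$A\sim\frac{d\;e^{\beta B(1)+\omega\beta d}}{4\pi\omega\,\mathrm{Ai}(-\omega)^2}. \tag{17}$$

Fix $s>-1$ with $s\ne0$, and let $x=x_0e^{-sd/2}$. For large $\beta$ we have $x<x_1$, and

$$\mathbb E\big[e^{-sd(M-\beta)}\big]=\frac{e^{s\beta d}(1-e^{-sd})}{A\,D(x)}=\frac{(1-e^{-sd})(x_0^2-\beta^2)J_\beta(x_0)^2}{2xJ_\beta(x)J_\beta'(x)}.$$

By (15), the denominator tends to $-4\,\mathrm{Ai}(s-\omega)\mathrm{Ai}'(s-\omega)$, so the ratio tends to the right side of (7). Hence $d(M-\beta)$ converges in law to $\xi$.

The summand $j=1$ gives $\max_m\Pr(M=m)\le1-\mu_1/\mu_0=O(d)$, so $\xi$ has no atoms. The transform (7) is unbounded as $s\to\infty$, so $\Pr(\xi\le0)>0$.

**Part (ii).** Take $\beta=b_*n(1+t/\sqrt n)$ with $t$ fixed, and note that $b_*=2/a=1-\rho$. Then

$$d(n-\beta)=(\epsilon-\ln4)(n/a)^{1/3}+o(1),$$

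so $\Pr(M\le n)\to\kappa$. Combining (11), (12), (16) and (17),

$$F_n(\beta)\sim e^{t^2}\Big(\frac{e\Lambda}n\Big)^n\frac{\kappa\,(a/n)^{2/3}}{4\pi\omega\,\mathrm{Ai}(-\omega)^2}\,e^{-\omega(\epsilon-\ln4)(n/a)^{1/3}},$$

where $\Lambda=a^2/(2\epsilon)$. Lemma A.1(c) with $v=2$ and Stirling's formula complete the proof. □

## E Proof of Proposition 4.3

Let $\chi$ be a $1$-Lipschitz function with slope $+1$ near $+\infty$ and $-1$ near $-\infty$. Define probability densities $f_1\propto fe^{\epsilon\chi}$ and $f_2\propto e^{-\epsilon\chi}$, with quantile functions $x(u)$ and $y(u)$. Put

$$\Lambda_f=\frac\epsilon2\int fe^{\epsilon\chi}\int e^{-\epsilon\chi},\qquad c(x,y)=|y-x|+\chi(x)-\chi(y)\ge0.$$

The density of $(X_i,Y_i)$ is $\Lambda_ff_1(x)f_2(y)e^{-\epsilon c(x,y)}$. Therefore

$$n!\,P_c=\Lambda_f^n\,\mathbb E\Big[e^{-\epsilon\sum_ic(\tilde X_{i:n},\tilde Y_{i:n})}\Big],$$

where $\tilde{\mathbf X}$ and $\tilde{\mathbf Y}$ are independent i.i.d. samples from $f_1$ and $f_2$.

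Suppose that $c(x(u),y(u))=0$ for all $u\in(0,1)$. The empirical quantile functions converge in $L^1(0,1)$ and $c$ is Lipschitz, so the sum in the exponent is $o(n)$ in probability. The expectation is thus $e^{-o(n)}$, and $(n!P_c)^{1/n}\to\Lambda_f$.

Given $\mathcal C$, the order statistics of $(\mathbf X,\mathbf Y)$ then have density at most $e^{o(n)}$ with respect to those of $(\tilde{\mathbf X},\tilde{\mathbf Y})$. For the latter, any fixed deviation of the empirical distribution functions has exponentially small probability. So, given $\mathcal C$, the empirical quantile functions of $\mathbf X$ and $\mathbf Y$ converge in probability to $x(\cdot)$ and $y(\cdot)$, locally uniformly on $(0,1)$. The empirical noise distribution converges to the law of $\epsilon(y(u)-x(u))$, with $u$ uniform. It remains to choose $\chi$.

**(i)** Take $\chi(x)=|x-m|$, where $m$ minimizes $\mathbb E[e^{\epsilon|X_1-m|}]$. Then $\Lambda_f$ has the stated value, and the first-order condition shows that $f_1$, like $f_2$, has median $m$. For small $\epsilon$ we have $\epsilon\Lambda_f<2\min f$, so $f_1>\epsilon/2\ge f_2$ on $[0,1]$. For $u\ne1/2$, the point $x(u)$ thus lies strictly between $m$ and $y(u)$. Hence $c(x(u),y(u))=0$, and there is no atom at zero.

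**(ii)** For large $\epsilon$, the function $\ln f$ is $2\epsilon$-Lipschitz. Moreover, the intermediate value theorem gives $t_-\in(0,1/4)$ and $t_+\in(3/4,1)$ such that

$$\int_0^{t_-}f(x)e^{\epsilon(t_--x)}dx=\frac{f(t_-)}\epsilon,\qquad\int_{t_+}^1f(x)e^{\epsilon(x-t_+)}dx=\frac{f(t_+)}\epsilon.$$

Let $\chi=-\frac1{2\epsilon}\ln f$ on $[t_-,t_+]$, extended with slope $-1$ to the left and $+1$ to the right. The functions $fe^{\epsilon\chi}$ and $e^{-\epsilon\chi}$ coincide on $[t_-,t_+]$ and have equal masses on each side of it. Thus $x(u)=y(u)$ on an interval of positive length.

On the rest of $[0,1]$, $f_1/f_2=fe^{2\epsilon\chi}\ge1$. For the remaining $u$, either $t_+\le x(u)\le y(u)$ or $y(u)\le x(u)\le t_-$. Hence $c(x(u),y(u))=0$ throughout, and there is an atom at zero. □

## F Proof of Theorem 4.5

Put $\delta=-\ln\mu_0$ and $h=2/\beta$, and let $\beta\to\infty$.

**The lowest level.** We have $\frac{\beta}{4G}K_\beta=\sqrt{\bar g}\,(1-h^2\partial^2)^{-1}\sqrt{\bar g}$. Thus $\mu_0$ is the maximum of $\int\bar gu^2/(1+h^2\|u'\|_2^2)$ over $\|u\|_2=1$. Equivalently,

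$$1-\mu_0=\min_{\|u\|_2=1}\Big\{\mu_0h^2\|u'\|_2^2+\int(1-e^{-|z|^p})u^2\,dz\Big\}.$$

Let $\eta=(\mu_0h^2)^{p/(p+2)}$. After rescaling $z$, the minimum is $\eta$ times the bottom of the spectrum of $-\partial^2+(1-e^{-\eta|z|^p})/\eta$. As $\eta\downarrow0$, these potentials increase to $|z|^p$, so this bottom is at most $E_p$. The minimizers are bounded in $H^1$ and tight, hence precompact in $L^2$. By lower semicontinuity, the bottom converges to $E_p$. Since $\mu_0\to1$,

$$\delta\sim E_p\,(2/\beta)^{2p/(p+2)}. \tag{18}$$

**The generating function near $1$.** Here $q_k=O(k^{-1/2-1/p})$. Using Lemma A.2 and splitting at $k=\beta^{p/(p+1)}$,

$$0\le\beta B(1)-\Phi(1)\le\sum_k\frac{\min\{\sqrt k,\beta q_k\}}k=O\big(\beta^{\frac p{2p+2}}\big)=o(\beta\delta).$$

The last step holds because $\frac p{2p+2}\le\frac14<\frac13\le\frac{2-p}{2+p}$.

Fix $s\in(0,1)$ and let $|y|\le s\delta$. Then $1-\mu_je^y\ge1-\mu_j^{1-s}\ge(1-s)(1-\mu_j)$. Summing geometric series gives, for every $k_0$,

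$$\sum_{k\ge k_0}\tau_ke^{ky}\le\frac{e^{k_0\delta}}{1-s}\sum_{k\ge k_0}\tau_k\le\frac{\beta\,e^{k_0\delta}}{1-s}\sum_{k\ge k_0}q_k.$$

Since $\sum_kq_k=B_1(1)<\infty$ and $\tau_k/\beta\to q_k$, it follows that $\frac{d}{dy}\Phi(e^y)=\beta(B_1(1)+o(1))$, uniformly in this range. Hence, for every fixed $s\in(-1,1)$,

$$\Phi(e^{s\delta})=\beta B(1)+s\beta\delta B_1(1)+o(\beta\delta). \tag{19}$$

**Conclusion.** Let $\beta/n\to b_*$, so that $\beta B_1(1)\sim(1-\rho)n$. By (9), $\ln\tilde Z_n\le\Phi(e^{s\delta})-ns\delta$. Letting $s\uparrow1$ gives

$$\ln\tilde Z_n\le\beta B(1)-(\rho+o(1))\,n\delta.$$

For the reverse bound, let $M'$ have law $\Pr(M'=m)=\tilde Z_me^{-\Phi(1)}$. By (19) with $s=\pm1/2$ and Chernoff's bound, $M'/n\to1-\rho$ in probability. So some $m=(1-\rho+o(1))n$ satisfies $\tilde Z_m\ge e^{\Phi(1)}/(2n)$. Inequality (13) now gives the matching lower bound.

By (11) and (12), Lemma A.1(b) applies with $\beta=b_*n$ and $r_n=n^{(2-p)/(2+p)}$. Substituting $2/\beta=a/n$ in (18) and using Stirling's formula completes the proof. □
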